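\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NN}{\mathcal{N}(0,1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Partial Sphere Coverings by Convex Bodies]{Sharp Limits to the Central Limit Theorem for Random Partial Sphere Coverings by Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60D05; Secondary: 52A55, 60F05}
\keywords{Berry--Esseen bound, lower bound, non-central limit theorem, random covering, spherical convex body}

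\begin{abstract}
Rotate $N$ copies of a spherical convex body of measure $1/N$ in $\Sp$ independently and uniformly. For caps and $d\le\alpha\log N$ with $\alpha$ small, Hoehner and Th\"ale proved that the covered volume is asymptotically Gaussian at a polynomial rate. We determine how much of this holds for all convex bodies. For large $N$, the largest possible Kolmogorov distance to the Gaussian law has order $(\log N)^{-3/2}$ if $d=3$, and order $d^{-1/2}$ if $4\le d\le N^{1/6}$. For every $d\geq4$ it equals $1/(3\sqrt{\pi d})+O(d^{-1}+N^{-1/10})$. Thin lunes attain these bounds. In a fixed dimension $d\ge3$, the Central Limit Theorem holds along a convergent sequence of convex bodies if and only if the limit set has at most half the dimension of the sphere.
\end{abstract}

\maketitle

\section{Introduction and main results}

If $N$ congruent convex sets, each of measure $1/N$, are thrown at random onto the unit sphere $\Sp$, does their shape matter for the volume they cover? It does not matter for the mean, which is always $1-(1-1/N)^N$. This paper answers the question for the Gaussian approximation of the fluctuations.

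Write $\sigma$ for the uniform probability measure on $\Sp$. A \emph{convex body} is the intersection of $\Sp$ with a closed convex cone, other than $\R^d$, that has interior points. Let $\mathcal K_{N,d}$ be the class of convex bodies of measure $1/N$. Given independent Haar distributed rotations $g_1,\dots,g_N\in SO(d)$, put
\[
V_N(K):=\sigma\Big(\bigcup_{i=1}^Ng_iK\Big),\qquad W_N(K):=\frac{V_N(K)-\E V_N(K)}{\sqrt{\var V_N(K)}}.
\]
We compare $W_N(K)$ with a standard Gaussian variable $\NN$ in the Kolmogorov distance $d_K(X,Y):=\sup_t|\PP(X\le t)-\PP(Y\le t)|$, and study the worst case
\[
\Delta(N,d):=\sup_{K\in\mathcal K_{N,d}}d_K(W_N(K),\NN).
\]

When $K$ is a cap, this is the geometric balls-and-bins model of Hoehner and Kur \cite{HK}. For caps, Hoehner and Th\"ale \cite{HT} obtained the rate $N^{-1/2}$ in every fixed dimension, and a polynomial rate for $d\le\alpha\log N$ with $\alpha$ small. In particular $\Delta(N,2)=O(N^{-1/2})$. The rate $N^{-1/2}$ is also known for discrete bins \cite{Englund} and for Euclidean coverage models with small grains \cite{GP,LP}. Unbounded grains still give Gaussian limits in Poisson cylinder models \cite{HS}. Mao and Xue \cite{MX} recently gave moment formulas for grains of any shape and showed that the variance depends on the shape.

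Our lower bounds come from the \emph{lune}
\[
L_N:=\{x\in\Sp:\ |x_2|\le x_1\tan(\pi/N)\}\in\mathcal K_{N,d},\qquad N\geq 3.
\]
The first theorem says that it is essentially the worst convex body.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,N_0>0$ such that the following holds for all $N\ge N_0$.
\begin{enumerate}[\rm(a)]
\item If $d=3$, then
\[
c(\log N)^{-3/2}\le d_K(W_N(L_N),\NN)\le\Delta(N,3)\le C(\log N)^{-3/2}.
\]
\item If $4\le d\le N^{1/6}$, then
\[
cd^{-1/2}\le d_K(W_N(L_N),\NN)\le\Delta(N,d)\le Cd^{-1/2}.
\]
\item For every $d\ge4$,
\[
\Big|\Delta(N,d)-\frac1{3\sqrt{\pi d}}\Big|\le C\Big(\frac1d+\frac1{N^{1/10}}\Big),
\]
and the same is true with $d_K(W_N(L_N),\NN)$ in place of $\Delta(N,d)$.
\end{enumerate}
\end{theorem}

The second theorem identifies the shapes for which the Gaussian limit fails in a fixed dimension. Let $m_\ell$ be the dimension of the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$.

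\begin{theorem}\label{thm:fixed}
Fix $d\ge3$. Suppose that $K_N\in\mathcal K_{N,d}$ converge in the Hausdorff metric to a set $K_\infty$ of dimension $j:=\dim(\operatorname{span}K_\infty)-1$. Then
\[
W_N(K_N)\stackrel{d}{\longrightarrow}\NN\quad\text{if and only if}\quad j\le\frac{d-1}2.
\]
If $j>(d-1)/2$, then every subsequence has a further subsequence along which
\begin{equation}\label{eq:limit}
N\big(\E V_N(K_N)-V_N(K_N)\big)\stackrel{d}{\longrightarrow}\frac1{2e}\sum_{\ell\ge1}\lambda^*_\ell\,(\chi^2_{m_\ell}-m_\ell),
\end{equation}
with convergence of variances. Here the chi-square variables are independent, $\lambda_\ell^*\ge0$, $\lambda_1^*>0$ and $\sum_\ell m_\ell(\lambda_\ell^*)^2<\infty$.
\end{theorem}

\begin{remark}
For a sequence $d(N)\geq2$, Theorem~\ref{thm:main} and the case $d=2$ of \cite{HT} show that $\Delta(N,d(N))\to0$ if and only if no value $d\ge4$ is taken infinitely often. For $3\le d\le\alpha\log N$, no polynomial rate holds over all convex bodies. Our upper bounds apply to caps. The lower bounds concern other shapes and say nothing about the best rate for caps.
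\end{remark}

These results show, first, that growing dimension is no obstacle to Gaussian behavior. It forces a Gaussian limit for every convex shape, and the failures occur in bounded dimension. Second, they single out $\mathbb S^2$ as the critical sphere: a lune collapses to a set of dimension $d-2$, which equals $(d-1)/2$ exactly when $d=3$. Third, convexity is what makes a uniform statement possible. Over all measurable sets the worst distance is at least $1/2$ for all $d,N\geq3$, see Remark~\ref{rem:nonconvex}.

The reason for the non-Gaussian limits is that the number and the measure of the grains are fixed. Hence $V_N(K)$ has no linear term, and its leading term is quadratic. Weighted chi-square limits of such terms are familiar from Gin\'e's tests of uniformity \cite{Gine}. The proof in \cite{HT} uses that two caps rarely meet, whereas two lunes meet with probability bounded away from zero. We work instead with the spectrum of the two-point function of $K$.

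\section{Preliminaries}

From now on $d,N\ge3$. The letters $c,C$ denote positive absolute constants unless stated otherwise, and $\Phi$ is the standard Gaussian distribution function. We use the following three known results.

\begin{prop}[Esseen, see {\cite[Section XVI.3]{Feller}}]\label{prop:esseen}
Let $X$ be a random variable, and let $\Psi$ be a differentiable function of bounded variation with $\Psi(-\infty)=0$, $\Psi(\infty)=1$ and Fourier--Stieltjes transform $\psi$. Then for all $T>0$,
\[
\sup_x|\PP(X\le x)-\Psi(x)|\le C\int_{-T}^T\frac{|\E e^{itX}-\psi(t)|}{|t|}\,dt+\frac{C\sup|\Psi'|}T.
\]
\end{prop}

\begin{prop}[Harg\'e \cite{Harge}, Strassen \cite{Strassen}]\label{prop:harge}
Let $Z$ be a standard Gaussian vector in $\R^d$, and let $Y$ have a log-concave density with respect to the law of $Z$. Then $Y-\E Y$ is dominated by $Z$ in the convex order. Equivalently, there is a coupling with $\E[Z\mid Y]=Y-\E Y$.
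\end{prop}

\begin{prop}\label{prop:hyper}
If $u:SO(d)\to\R$ is a sum of matrix coefficients of the representations $\mathcal H_\ell$ with $\ell\le\Lambda\le d-2$, then $\|u\|_4\le9^\Lambda\|u\|_2$.
\end{prop}

This is Bakry--\'Emery hypercontractivity \cite[Chapter 5]{BGL}. In the Hilbert--Schmidt metric, $SO(d)$ has Ricci curvature $(d-2)/4$, so the heat semigroup contracts $L^2$ into $L^4$ at time $2\log3/(d-2)$. The Laplace eigenvalue belonging to $\mathcal H_\ell$ is $\ell(\ell+d-2)/2$.

We next fix the notation for the proofs. Let $K$ be measurable with $\sigma(K)=p:=1/N$, and let $q:=1-p$ and $\mu:=N\sigma$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$. A norm $\|\cdot\|_r$ always refers to a probability measure. Put
\begin{gather*}
\xi_i:=\one_{g_iK}-p,\qquad h(g):=N^2\sigma(K\cap gK),\\
P(x,y):=N^2\,\PP(x,y\in g_1K),\qquad P_0(x,y):=P(x,y)-1.
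\end{gather*}
Both $h$ and $P$ take values in $[0,N]$ and have mean $1$. The kernel $P(x,y)=P(t)$ depends only on the geodesic distance $t$ of $x$ and $y$. It is the density of the distance of two independent uniform points of $K$, relative to that of two uniform points of $\Sp$.

We identify kernels with integral operators with respect to $\sigma$. If $\pi_\ell$ is the projection onto $\mathcal H_\ell$, then by Schur's lemma $P$ acts on $\mathcal H_\ell$ as the scalar
\begin{equation}\label{eq:lambda}
\lambda_\ell=\|\pi_\ell(N\one_K)\|_2^2/m_\ell\in[0,1].
\end{equation}
Thus $\sum_\ell m_\ell\lambda_\ell=N$, and $\lambda_1=|\E X|^2$ for $X$ uniform in $K$. For $u,u'\in L^2(\mu)$ and every bounded operator $Q$ commuting with rotations,
\begin{equation}\label{eq:cov}
\E\ip{\xi_1}u\ip{\xi_1}{u'}=p\ip u{P_0u'},\qquad\ip{\xi_1}{Q\xi_1}=p\tr(QP_0).
\end{equation}
Moreover $\ip{\xi_1}{\xi_2}=p\,(h(g_1^{-1}g_2)-1)$. The basic parameters of $K$ are
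\[
s^2:=\sum_{\ell\ge1}m_\ell\lambda_\ell^2=\|P_0\|_2^2=\|h-1\|_2^2,\qquad S:=1+s^2\le N.
\]

Let $F:=N(\E V_N(K)-V_N(K))$ and $v:=\E F^2$. Then $W_N(K)=-F/\sqrt v$, and the sign does not affect the distance to $\NN$. Expanding $\prod_i(q-\xi_i)$ gives the Hoeffding decomposition (compare \cite[Section 4]{MX})
\begin{equation}\label{eq:hoeffding}
F=\sum_{|I|\ge2}(-1)^{|I|}q^{N-|I|}\int\prod_{i\in I}\xi_i\,d\mu=aU+H.
\end{equation}
Here $a:=q^{N-2}\in[e^{-1},1]$, $U:=\sum_{i<j}\ip{\xi_i}{\xi_j}$, and $H$ collects the terms with $|I|\ge3$. The terms are orthogonal, and those with $|I|=k$ have total variance at most $N^2\|pP_0\|_k^k/k!\le s^2/k!$. Consequently,
\begin{equation}\label{eq:var}
\E U^2=\frac{qs^2}2,\qquad\E H^2\le\frac{\|P_0\|_3^3}N,\qquad cs^2\le v\le Cs^2.
\end{equation}
With $\eta:=\prod_{i\ge2}(1-\one_{g_iK})$, the terms with $1\in I$ add up to $-\ip{\xi_1}\eta$. Therefore
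\begin{equation}\label{eq:influence}
|\ip{\xi_1}\eta|\le1,\qquad\E\ip{\xi_1}\eta^2\le CS/N.
\end{equation}

If $K$ is convex, a uniform random great circle almost surely meets it in an arc of length $\mathsf L\in[0,\pi]$. Placing two points at distance $t$ uniformly on that circle gives
\begin{equation}\label{eq:chord}
P(t)=\frac{N^2}{2\pi}\,\E(\mathsf L-t)_+,\qquad0\le t\le\pi.
\end{equation}
So $P(t)$ is then convex and nonincreasing. Finally, $\widehat K:=\operatorname{conv}(K\cup\{0\})$ occupies the fraction $1/N$ of the unit ball.

\section{Proof of Theorem \ref{thm:fixed}}

The first lemma disposes of all sets with large $s$. Its proof is a martingale version of the method of Chatterjee \cite{Chatterjee}, with the monotonicity argument of Shao and Zhang \cite{SZ}.

\begin{lemma}\label{lem:stein}
For every measurable $K$ of measure $1/N$, $d_K(W_N(K),\NN)\le C/s$.
\end{lemma}

\begin{proof}
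Let $F^j$ be $F$ with $g_j$ replaced by an independent copy $g_j'$, and put
\begin{align*}
D_j&:=F-F^j=\Big\langle\one_{g_j'K}-\one_{g_jK},\prod_{i\ne j}(1-\one_{g_iK})\Big\rangle,\\
B_j&:=q^{N-j}\Big\langle\one_{g_j'K}-\one_{g_jK},\prod_{i<j}(1-\one_{g_iK})\Big\rangle.
\end{align*}
Averaging $B_j$ over $g_j'$ gives the $j$th martingale difference of $F$. Exchanging $g_j$ and $g_j'$ therefore shows that $\E Ff(F)=\frac12\sum_j\E B_j(f(F)-f(F^j))$ for continuous $f$. In particular $T:=\frac12\sum_jB_jD_j$ has mean $v$. By the same exchange, $T^*:=\frac12\sum_j|B_j|D_j$ has mean $0$.

Let $f$ be the bounded solution of $vf'(x)-xf(x)=\one\{x\le z\}-\Phi(z/\sqrt v)$. By \cite[Lemma 2.3]{CGS}, $|vf'|\le1$, and $vf'$ is a difference of two nondecreasing functions $\psi$ with $|\psi|\le1$. For each of them,
\begin{align*}
\Big|\E B_j\int_{-D_j}^0(\psi(F)-\psi(F+u))\,du\Big|&\le\E|B_j|D_j(\psi(F)-\psi(F^j))\\
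&=2\,\E|B_j|D_j\psi(F).
\end{align*}
It follows that $d_K(W_N(K),\NN)\le(\E|T-v|+4\E|T^*|)/v$. We may assume $s\ge1$, so by \eqref{eq:var} it suffices to prove that $T$ and $T^*$ have variance at most $CS$.

We apply the Efron--Stein inequality to the pairs $(g_k,g_k')$. Let $\overline K_k$ be the union of the four copies of $K$ given by this pair and its resampled version. Put $M_{jk}:=\mu(\overline K_j\cap\overline K_k)\le4$ and $A_j:=|B_j|+|D_j|\le2$. For $j\ne k$,
\[
\E[M_{jk}\mid\overline K_j]\le Cp,\qquad\E M_{jk}^2\le CSp^2,\qquad\E A_j^2\le CSp,
\]
the last by \eqref{eq:influence}. Resampling the $k$th pair changes each of $B_j$ and $D_j$ by at most $M_{jk}$. Hence both variances are at most
\[
C\sum_k\E\Big[A_k^2+\Big(\sum_{j\ne k}M_{jk}A_j\Big)^2\Big]\le CS+C\sum_k\sum_{j,l\ne k}\E A_j^2M_{jk}M_{kl}.
\]
A term with $l=j$ is at most $CSp^2$. For $l\ne j$, define $\widetilde A_j$ by replacing $\one_{g_kK}$ and $\one_{g_lK}$ with $0$ in $B_j$ and $D_j$. Then $|A_j-\widetilde A_j|\le2(M_{jk}+M_{jl})$, so $\E\widetilde A_j^2\le CSp$ and
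\[
\E A_j^2M_{jk}M_{kl}\le C\,\E\big[\widetilde A_j^2M_{jk}M_{kl}+M_{jk}^2M_{kl}+M_{jl}^2M_{jk}\big]\le CSp^3.
\]
Summing over the indices completes the proof.
\end{proof}

In the opposite direction, convexity keeps $s$ from being too small.

\begin{lemma}\label{lem:cone}
Let $K=\mathcal C\cap\Sp$ be a convex body with cone $\mathcal C$. Let $Y$ be a standard Gaussian vector conditioned on $\mathcal C$, and put $\overline Y:=Y-\E Y$ and $r:=|\E Y|^2$. In the coupling of Proposition~\ref{prop:harge}, $\E|Z-\overline Y|^2=r$. Moreover $c\le r\le d\lambda_1$, and hence $s^2\ge d\lambda_1^2\ge c/d$.
\end{lemma}

\begin{proof}
We have $Y=|Y|X$, where $X$ is uniform in $K$ and independent of $|Y|$, and $|Y|$ has the law of $|Z|$. This gives $r\le d\lambda_1$ and $\E|\overline Y|^2=d-r$. Hence $\E|Z-\overline Y|^2=\E|Z|^2-\E|\overline Y|^2=r$. The cone lies in a half-space, say $\{y_1\ge0\}$. Then $\overline Y_1\ge-\sqrt r$, so $r\ge\E(-Z_1-\sqrt r)_+^2$, which forces $r\ge c$.
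\end{proof}

Upper bounds for $P$ and $h$ come from enclosing $K$ in a few slabs.

\begin{lemma}\label{lem:box}
Let $0\le k\le d-3$ and $K\subset\{x:|x_i|\le w_i\text{ for }i\le k\}$. Put $B:=N\prod_{i\le k}(2\sqrt d\,w_i)$. Then $P(t)\le B^2\sin^{-k}t$. If $4k\le d-2$, then also $\|P\|_4+\|h\|_4\le Cd\,2^kB^2$.
\end{lemma}

\begin{proof}
The projection of a uniform point of $\mathbb S^{n-1}$ onto $\R^k$ has density at most $n^{k/2}(1-|u|^2)^{(n-k-2)/2}$. A uniform pair at distance $t$ has the form $(X,X\cos t+X'\sin t)$, where $X'$ is uniform in $\Sp\cap X^\perp$. Suppose that $X$ projects to $u$. The projections of $e_1,\dots,e_k$ onto $X^\perp$ have Gram determinant $1-|u|^2$. So $(X_1',\dots,X_k')$ has conditional density at most $d^{k/2}(1-|u|^2)^{-1/2}$. The product of the two density bounds is at most $d^k$, and the first claim follows. For $4k\le d-2$ it gives $\|P\|_4^4\le C\sqrt d\,B^8$.

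Projecting onto the span of $e_1,\dots,e_k,ge_1,\dots,ge_k$ similarly gives $h(g)\le B^2/J$, where $J$ is the volume of the parallelepiped spanned by these vectors. By Gram--Schmidt, $J^2$ is a product of independent Beta$(\frac{d-k-i+1}2,\frac k2)$ variables, $1\le i\le k$. Each has inverse second moment at most $4$, so $\E J^{-4}\le4^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
In this proof constants may depend on $d$ and on the sequence $(K_N)$.

Let $2j\le d-1$. By Lemma~\ref{lem:stein} it suffices to show that $s\to\infty$. Otherwise, along a subsequence, $P$ converges weakly in $L^2$ to some $P_\infty$, and the uniform distribution on $K_N$ converges weakly to some $\nu$. Then $P_\infty$ is the relative density of the distance of two independent points with law $\nu$. By the Cauchy--Schwarz inequality, this distance is at most $t$ with probability $o(t^{(d-1)/2})$ as $t\to0$. But $\nu$ is carried by a great $j$-sphere, which can be partitioned into at most $Ct^{-j}$ sets of diameter at most $t$. So the same probability is at least $ct^j$, a contradiction.

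Now let $2j>d-1$. The volume of $\widehat K_N$ tends to $0$, so $j\le d-2$, and therefore $j\ge2$. Thus $k:=d-1-j$ satisfies $k\le d-3$ and $2k<d-1$. By John's theorem, and because $0\in\widehat K_N$, the set $K_N$ lies in a centered ellipsoid with semi-axes $w_1\le\dots\le w_d$ and $\prod_iw_i\le C/N$. Since $K_\infty$ spans a space of dimension $d-k$, the semi-axis $w_{k+1}$ stays bounded away from $0$. Lemma~\ref{lem:box} now gives $P(t)\le C\sin^{-k}t$, and this bound is square integrable on the sphere.

By \eqref{eq:chord}, Helly's selection theorem and dominated convergence, every subsequence has a further subsequence along which $P$ converges in $L^2$. Let $\lambda_\ell^*$ be the eigenvalues of the limit. Dominated convergence, $|P_0|\le N$ and \eqref{eq:var} also give $\E H^2\to0$. By \eqref{eq:cov},
\[
U=\frac12\sum_{\ell\ge1}\Big(\Big\|\sum_{i=1}^N\pi_\ell\xi_i\Big\|^2-m_\ell\lambda_\ell\Big).
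\]
The vectors $\pi_\ell\xi_i$ have norm at most $\sqrt{pm_\ell}$ and covariance $p\lambda_\ell\,\mathrm{Id}$, and they are uncorrelated for different $\ell$. So the multivariate Central Limit Theorem applies to any finite set of degrees. The degrees above $\Lambda$ contribute variance at most $\sum_{\ell>\Lambda}m_\ell\lambda_\ell^2$, which is uniformly small for large $\Lambda$. Since $a\to e^{-1}$, this proves \eqref{eq:limit} and the convergence of variances. By Lemma~\ref{lem:cone}, $\lambda_1^*>0$. The limit thus has positive third cumulant and is not Gaussian.
\end{proof}

\section{Proof of Theorem \ref{thm:main} for $d\ge4$}

The main step is a moment comparison for the convex bodies to which Lemma~\ref{lem:stein} does not give the bound $C/d$. The splitting into low and high degrees in its first case follows an idea of Klartag and Regev \cite{KR}.

\begin{lemma}\label{lem:L4}
There is an absolute constant $d_0$ such that, if $d\ge d_0$, $K\in\mathcal K_{N,d}$ and $s\le d$, then
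\[
\|h-1\|_4+\|P_0\|_4\le CN^{1/30}s.
\]
\end{lemma}

\begin{proof}
\emph{Case 1: $\log N\le d^{9/10}$.} Let $u(g)$ be $h(g)-1$ or $P_0(e_1,ge_1)$. In both cases $u=\sum_{\ell\ge1}u_\ell$, where $u_\ell$ is a matrix coefficient of $\mathcal H_\ell$ with $\|u_\ell\|_2^2=m_\ell\lambda_\ell^2$ and $\|u_\ell\|_\infty\le m_\ell\lambda_\ell$. Let $\Lambda:=\lceil40+80\log N/\log d\rceil$, so that $\Lambda\le d^{19/20}$ for large $d$. The numbers $m_\ell$ increase with $\ell$, and multilinear monomials are harmonic, so
\[
m_\Lambda\ge\binom d\Lambda\ge d^{\Lambda/20}\ge d^2N^4.
\]
Since $\sum_\ell m_\ell\lambda_\ell=N$, the function $\sum_{\ell>\Lambda}u_\ell$ is bounded by $N$ and has second moment at most $N^2/m_\Lambda$. Its fourth moment is therefore at most $d^{-2}\le Cs^4$, by Lemma~\ref{lem:cone}. By Proposition~\ref{prop:hyper}, the remaining degrees have $L^4$ norm at most $9^\Lambda s$, which is at most $CN^{1/30}s$ for large $d$.

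\emph{Case 2: $\log N>d^{9/10}$.} We use the notation of Lemma~\ref{lem:cone}. Note that $\int P(e_1,y)y_1\,\sigma(dy)=\lambda_1$ and $\int e^{\theta y_1}\sigma(dy)\le e^{\theta^2/(2d)}$. The inequalities of Jensen and Cauchy--Schwarz give $e^{\theta\lambda_1}\le\sqrt S\,e^{\theta^2/d}$. Taking $\theta=d\lambda_1/2$, we find
\begin{equation}\label{eq:r}
r\le d\lambda_1\le\sqrt{2d\log S}\le C\sqrt{d\log d}.
\end{equation}
Choose coordinates in which the covariance matrix of $Y$ is diagonal, with entries $\tau_1^2\le\dots\le\tau_d^2$. Proposition~\ref{prop:harge} gives $\tau_d\le1$, and $\sum_i(1-\tau_i^2)=r$. So the number $k$ of indices with $\tau_i<1/2$ is at most $4r/3$. We show that $K$ fits the slabs in these $k$ directions well.

First, $\tau_i^2\ge\var(|Y|)\,\E X_i^2\ge c\,\E X_i^2$. Let $x\in K$ and let $T$ be uniform in $\widehat K$. Then $x/d+(1-1/d)T$ is uniform in a subset of $\widehat K$ of relative volume at least $1/4$. Its $i$th coordinate thus has $L^2$ norm at most $2\|T_i\|_2$. Since $\|T_i\|_2\le\|X_i\|_2$, we obtain
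\begin{equation}\label{eq:width}
|x_i|\le3d\|X_i\|_2\le Cd\tau_i\qquad\text{for all }x\in K.
\end{equation}

Next we bound $N\prod_{i\le k}\tau_i$. Let $y_0:=\E Y$, $D:=\mathcal C-y_0$ and $\mathcal E:=\{y:\sum_iy_i^2/\tau_i^2\le1\}$. The support function of $D$ at $\theta$ is at least $\frac12\E|\theta\cdot\overline Y|$. By the equivalence of moments of log-concave variables, $D\supset c\mathcal E$. Write $y=y'+y''$, where $y'$ is the projection onto the first $k$ coordinates. By Markov's inequality, with probability at least $1/2$ both $\overline Y'\in2\sqrt k\,\mathcal E$ and $|Z-\overline Y|\le2\sqrt r$. In that event
\[
Z''=\overline Y-\overline Y'+(Z-\overline Y)''\in D+2\sqrt k\,\mathcal E+4\sqrt r\,\mathcal E\subset C\sqrt r\,D.
\]
Independently of $Z''$, we have $Z'\in\sqrt k\,\mathcal E$ with probability at least $\prod_{i\le k}(\tau_i/2)$. Also $-y_0\in D$. Hence, for some $t$ with $1\le t\le C\sqrt r$,
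\[
2^{-k-1}\prod_{i\le k}\tau_i\le\PP(Z\in y_0+tD)=\PP\big(Z\in\mathcal C-(t-1)y_0\big)\le\frac{e^{(t-1)r}}N.
\]
The last step holds because $y\mapsto\log\PP(Z\in\mathcal C-y)$ is concave, with value $-\log N$ and gradient $y_0$ at the origin.

Together with \eqref{eq:r} and \eqref{eq:width}, this shows that Lemma~\ref{lem:box} applies with
\[
B\le2(Cd^{3/2})^k\exp(Cr^{3/2})\le\exp(Cd^{4/5}).
\]
So both norms in the statement are at most $\exp(Cd^{4/5})$. This suffices, because $N^{1/30}s\ge cd^{-1/2}\exp(d^{9/10}/30)$.
\end{proof}

We can now read off the Kolmogorov distance from the spectrum. We use Lindeberg's replacement method for multilinear forms, as in Rotar' \cite{Rotar}.

\begin{lemma}\label{lem:edgeworth}
Under the assumptions of Lemma~\ref{lem:L4}, put $\kappa:=\sqrt8\,s^{-3}\sum_{\ell\ge1}m_\ell\lambda_\ell^3$. Then $\kappa\le\sqrt{8/d}$ and
\[
\Big|d_K(W_N(K),\NN)-\frac\kappa{6\sqrt{2\pi}}\Big|\le C(d^{-1}+N^{-1/10}).
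\]
\end{lemma}

\begin{proof}
By \eqref{eq:var}, Lemma~\ref{lem:L4} and $s\le\sqrt N$, we have $\E H^2\le s\|P_0\|_4^2/N\le Cs^2N^{-2/5}$. Hence $\|F/\sqrt v-\sqrt2\,U/s\|_2\le CN^{-1/5}$.

Replace the $\xi_i$ in $U$, one at a time, by independent centered Gaussian vectors $\gamma_i\in L^2(\mu)$ with the same covariance $pP_0$. By Lemma~\ref{lem:L4} and \eqref{eq:cov}, any scalar product of two of these vectors with different indices has $L^4$ norm at most $CN^{1/30}s/N$. Given the $i$th vector, its products with the others are independent and centered, so their sum has $L^4$ norm at most $CN^{1/30}s/\sqrt N$. Since $U$ is affine in each vector, Taylor's formula shows that one replacement changes $\E\exp(it\sqrt2\,U/s)$ by at most $C|t|^3N^{1/10-3/2}$.

After all replacements, $2U$ has become $\|\sum_i\gamma_i\|^2-\sum_i\|\gamma_i\|^2$. The two terms have the same mean, and the second has variance $2s^2/N$. Therefore
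\begin{equation}\label{eq:invariance}
|\E e^{itF/\sqrt v}-\E e^{it\Xi}|\le C|t|N^{-1/5}+C|t|^3N^{-2/5},
\end{equation}
where $\Xi:=(\sqrt2\,s)^{-1}\sum_{\ell\ge1}\lambda_\ell(\chi^2_{m_\ell}-m_\ell)$.

Write $\Xi=\sum_n\alpha_n(Z_n^2-1)$ with independent standard Gaussian $Z_n$. Then $\sum_n\alpha_n^2=1/2$. Since $m_\ell\ge d$ for $\ell\geq1$, also $0\le\alpha_n\le(2d)^{-1/2}$. This gives $\kappa=8\sum_n\alpha_n^3\le\sqrt{8/d}$. For $|t|\le c\sqrt d$ we have $\log\E e^{it\Xi}=-t^2/2+\kappa(it)^3/6+O(t^4/d)$, and so
\[
\big|\E e^{it\Xi}-(1+\kappa(it)^3/6)e^{-t^2/2}\big|\le Cd^{-1}(t^4+t^6)e^{-t^2/4}.
\]
For the remaining $t$, concavity of the logarithm gives
\[
|\E e^{it\Xi}|=\prod_n(1+4\alpha_n^2t^2)^{-1/4}\le(1+2t^2/d)^{-d/4}.
\]
Combine these bounds with \eqref{eq:invariance}, and apply Proposition~\ref{prop:esseen} with $T=N^{1/10}$ and $\Psi=\Phi-\kappa\Phi'''/6$. The claim follows because $\sup|\Phi'''|=(2\pi)^{-1/2}$.
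\end{proof}

For a lune, almost all of $s^2$ comes from the first degree.

\begin{lemma}\label{lem:lune}
For $K=L_N$ and $d\ge4$, we have $s\le C$ and $\sum_{\ell\ge2}m_\ell\lambda_\ell^2\le Cd^{-2}$.
\end{lemma}

\begin{proof}
We first let $N\to\infty$ with $d$ fixed. Let $u,u'$ be the first two columns of $g_1$. Then $x\in g_1L_N$ means $|u'\cdot x|\le(u\cdot x)\tan(\pi/N)$. Let $x,y$ have distance $t\in(0,\pi)$. The density of $(u'\cdot x,u'\cdot y)$ is continuous at $0$, with value $(d-2)/(2\pi\sin t)$. The conditional law of $(u\cdot x,u\cdot y)$ depends continuously on this pair. When the pair is $0$, the vector $u$ is uniform in the sphere of a hyperplane containing $x$ and $y$, and integration in polar coordinates gives
\[
\E(u\cdot x)_+(u\cdot y)_+=\frac{\sin t+(\pi-t)\cos t}{2\pi(d-1)}.
\]
Multiplying by the density and by $\lim(2N\tan(\pi/N))^2=4\pi^2$, we obtain
\[
P(t)\longrightarrow P_\infty(t):=\frac{d-2}{d-1}\big(1+(\pi-t)\cot t\big).
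\]
Lemma~\ref{lem:box} with $k=1$ dominates this convergence, so the eigenvalues converge as well.

The lune $L_N$ is tiled by $n$ rotated copies of $L_{nN}$. By \eqref{eq:lambda} and the triangle inequality, $\lambda_\ell(L_N)\le\lambda_\ell(L_{nN})$. Letting $n\to\infty$, we see that it suffices to prove both bounds for $P_\infty$. Its $L^2$ norm is at most $C$. Moreover,
\[
\Big|(\pi-t)\cot t-\frac\pi2\cos t\Big|\le\frac{\pi\cos^2t}{\sin t},\qquad\Big\|\frac{\cos^2t}{\sin t}\Big\|_2^2=\frac3{d(d-3)}.
\]
The kernels $1$ and $\cos t$ have degrees $0$ and $1$, so the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,{\rm(b)} and {\rm(c)}]
In (c) we may assume that $d$ is large. For the upper bound, use Lemma~\ref{lem:stein} if $s>d$ and Lemma~\ref{lem:edgeworth} if $s\le d$, noting that $\sqrt{8/d}/(6\sqrt{2\pi})=1/(3\sqrt{\pi d})$. For the lune, Lemmas~\ref{lem:cone} and~\ref{lem:lune} give $s\le d$ and $s^2\le d\lambda_1^2(1+C/d)$. Hence
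\[
\kappa\ge\sqrt8\,d\lambda_1^3/s^3\ge\sqrt{8/d}\,(1-C/d),
\]
and Lemma~\ref{lem:edgeworth} gives the lower bound.

If $d\le N^{1/6}$, then $N^{-1/10}\le d^{-3/5}$. So (c) implies (b) for all $d$ above an absolute constant. In each of the finitely many remaining dimensions $d\geq4$, the lunes converge to a set of dimension $d-2>(d-1)/2$. Theorem~\ref{thm:fixed} then gives $\liminf_Nd_K(W_N(L_N),\NN)>0$, which completes the proof of (b).
\end{proof}

\section{Proof of Theorem \ref{thm:main} for $d=3$}

Let $N$ be large, and let $K\in\mathcal K_{N,3}$ have geodesic diameter $\delta$. In Lemmas~\ref{lem:geometry}--\ref{lem:moments} we assume $\delta\ge(\log N)^{-2}$, and we put
\[
b:=\pi/\delta\geq1,\qquad\Lambda:=(\log N)^{500},\qquad\mathcal L:=\{\ell:\Lambda<\ell\le N/\Lambda\}.
\]
Let $\Pi:=\sum_{\ell\in\mathcal L}\pi_\ell$ and
\[
G:=a\sum_{i<j}\ip{\xi_i}{\Pi\xi_j},\qquad R:=F-G,\qquad v_G:=\E G^2.
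\]
By \eqref{eq:cov} and \eqref{eq:hoeffding}, $\E GR=0$. We will show that $G$ carries almost all of the variance and behaves like a Gaussian variable independent of $R$. The rate is then set by the third moment of $R$.

\begin{lemma}\label{lem:geometry}
Both $S$ and $v_G$ lie between $cb^2\log N$ and $Cb^2\log N$. Moreover,
\begin{gather*}
\|P\|_3^3\le CNb^2,\qquad\|h\|_3^3\le CNb^3,\qquad\tr P^3\le Cb^3,\\
\sum_{\ell\notin\mathcal L}m_\ell\lambda_\ell^2\le Cb^2\log\log N.
\end{gather*}
\end{lemma}

\begin{proof}
Choose $y,z\in K$ at distance $\delta/2$, and a unit vector $e$ orthogonal to both. For $x\in K$, the tetrahedron with vertices $0,x,y,z$ lies in $\widehat K$ and has volume $|x\cdot e|\sin(\delta/2)/6$. Hence $K$ lies in the zone $\{|x\cdot e|\le w\}$, where $w:=8\pi b/N$.

Suppose that $|x\cdot e|\le w$ and that $x'$ is uniform at distance $t$ from $x$. Then $x'\cdot e=(x\cdot e)\cos t+\sqrt{1-(x\cdot e)^2}\,\sin t\cos\varphi$ with $\varphi$ uniform, so
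\begin{equation}\label{eq:zone}
\PP(|x'\cdot e|\le w)\le Cw/\sin t.
\end{equation}
It follows that
\begin{equation}\label{eq:Pupper}
P(t)\le\min(N,Cb/\sin t).
\end{equation}
Integration gives $S\le Cb^2\log N$ and $\|P\|_3^3\le CNb^2$. Young's convolution inequality gives $\tr P^3\le\|P\|_{3/2}^3\le Cb^3$.

Now let $t$ be the distance of $e$ and $ge$, and use \eqref{eq:zone} with the roles of $x$ and $e$ exchanged. Integrating over $x\in K$ gives $\E[h\mid t]\le Cb/\sin t$. Integrating over the whole zone gives $h\le Cb^2/\sin t$, since the measure of the intersection of the two zones depends only on $t$. Hence
\[
\|h\|_3^3\le Cb\int_0^\pi\min(N,Cb^2/\sin t)^2\,dt\le CNb^3.
\]

For $w\le t\le\delta$, the set $K$ can be partitioned into at most $C\delta/t$ pieces of diameter at most $t$. Therefore $\int_0^tP(u)\sin u\,du\ge cbt$. By \eqref{eq:Pupper}, at least half of this lower bound comes from $u\ge c't$, for a small absolute $c'>0$. Since $P$ is nonincreasing, $P(c't)\ge cb/t$. Thus $S\ge cb^2\log(\delta/w)\ge cb^2\log N$.

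To treat the degrees $\ell\le\Lambda$, split $P$ according to whether $\sin t\ge1/\Lambda$ or not. The first part has squared $L^2$ norm at most $Cb^2\log\Lambda$. The second has $L^1$ norm, and hence all eigenvalues, bounded by $Cb/\Lambda$. As $\sum_{\ell\le\Lambda}m_\ell\le C\Lambda^2$, it contributes at most $Cb^2$.

To treat the degrees $\ell>N/\Lambda$, put $t_0:=\Lambda/N$ and write
\[
P(t)=(P(t)-P(t_0))_++P(\max(t,t_0)).
\]
The first part has squared $L^2$ norm at most $Cb^2\log\Lambda$ by \eqref{eq:Pupper}. Convexity of $P$ gives $|P'(t)|\le2P(t/2)/t\le Cb/t^2$, so the second part has Dirichlet energy at most $Cb^2/t_0^2$. Its degrees above $1/t_0$ thus contribute at most $Cb^2$. This proves the last assertion. The bounds for $v_G=\frac12a^2q\sum_{\ell\in\mathcal L}m_\ell\lambda_\ell^2$ follow.
\end{proof}

The next step uses Stein's method in Tikhomirov's characteristic function form \cite{Tikhomirov}.

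\begin{lemma}\label{lem:factor}
For all real $t$,
\[
\big|\E e^{itF}-e^{-v_Gt^2/2}\,\E e^{itR}\big|\le C(t^2+|t|^3)(\log N)^{-100}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon:=2\sqrt{S/\Lambda}$. Then $\varepsilon^2\geq S/N$, and $S\sqrt\varepsilon\le(\log N)^{-100}$ because $S\le C(\log N)^5$. For $\ell\in\mathcal L$ we have $\lambda_\ell\le s/\sqrt{m_\ell}\le\varepsilon$. Also
\[
|\ip{\xi_i}{\Pi\xi_j}|\le p\sum_{\ell\in\mathcal L}m_\ell\lambda_\ell\le ps(N/\Lambda+1)\le\varepsilon.
\]
For $\theta\in[0,1]$ let $Y:=R+\theta G$. Differentiating $e^{-(1-\theta^2)v_Gt^2/2}\,\E e^{itY}$ in $\theta$, we see that it suffices to prove
\begin{equation}\label{eq:ibp}
\big|\E Ge^{itY}-it\theta v_G\,\E e^{itY}\big|\le C(|t|+t^2)S\sqrt\varepsilon.
\end{equation}

Let $\zeta:=\sum_{i\ge2}\xi_i$, $A:=a\ip{\xi_1}{\Pi\zeta}$ and $D:=-\ip{\xi_1}\eta-(1-\theta)A$. Then $Y-D$ does not depend on $g_1$. By symmetry, $\E Ge^{itY}=\frac N2\E Ae^{itY}$. Taylor's formula gives
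\[
\E Ge^{itY}=it\,\E\Gamma e^{it(Y-D)}+O(t^2N\,\E|A|D^2),
\]
where $\Gamma:=\frac N2\E[AD\mid g_2,\dots,g_N]$ has mean $\E GY=\theta v_G$.

Given $g_1$, the variable $A$ is a sum of independent centered terms, each bounded by $\varepsilon$ and of variance at most $Sp^2$. So $\E A^2\le S/N$ and $\E A^4\le C\varepsilon^2S/N$. With \eqref{eq:influence} and H\"older's inequality, we get $N\,\E|A|D^2\le CS\sqrt\varepsilon$ and $v_G\,\E|D|\le CS\varepsilon$. Thus \eqref{eq:ibp} follows once we know that $\var\Gamma\le C\varepsilon S$.

Let $Q:=\Pi P$. By \eqref{eq:cov},
\[
-2\Gamma=a\ip\eta{Q\zeta}+(1-\theta)a^2\ip\zeta{Q\zeta}.
\]
The second scalar product has variance at most $2\sum_{\ell\in\mathcal L}m_\ell\lambda_\ell^4\le2\varepsilon^2S$. For the first, fix $k\ge2$ and write $\eta=\eta'(q-\xi_k)$ and $\zeta=\zeta'+\xi_k$, where $\eta'$ and $\zeta'$ omit the index $k$. Then
\[
\ip\eta{Q\zeta}-q\ip{\eta'}{Q\zeta'}=\ip{\xi_k}{Q\eta'}-\ip{\xi_k}{\eta'Q\zeta'}-\ip{\one_{g_kK}\eta'}{Q\xi_k}.
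\]
By \eqref{eq:cov}, the first term on the right has second moment at most $\varepsilon^2\,\E\ip{\xi_1}{\eta'}^2$. This is at most $C\varepsilon^2S/N$ by \eqref{eq:influence}, since $q\eta'$ is the average of $\eta$ over $g_k$. The other two terms have second moments at most $p\,\E\|Q\zeta'\|^2$ and $\|Q\xi_k\|^2$. Both are at most $p\tr(Q^2P)\le\varepsilon S/N$. The Efron--Stein inequality now gives $\var\Gamma\le C\varepsilon S$.
\end{proof}

\begin{lemma}\label{lem:moments}
We have $c\le\E F^3\le Cb^3$, $\E F^4\le CS^2$ and $\E R^4\le Cb^4(\log\log N)^2$.
\end{lemma}

\begin{proof}
For points $x_1,\dots,x_n$ and $J\subset\{1,\dots,n\}$ with $|J|\ge2$, put $r_J:=N\,\E\prod_{j\in J}\xi_1(x_j)$. Consider a product of $n$ terms of \eqref{eq:hoeffding}, with index sets $I_1,\dots,I_n$. Its mean vanishes if some index lies in exactly one of these sets. Group the other products by the numbers $n_J$ of indices that lie in precisely the sets $I_j$, $j\in J$. There are at most $\prod_JN^{n_J}/n_J!$ products in a group. So $\E F^3$ (with $n=3$) and $\E H^4$ (with $n=4$) are sums of the terms
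\begin{equation}\label{eq:diagram}
\frac{N^n}{\prod_Jn_J!}\int\prod_Jr_J^{n_J}\,d\sigma^n,
\end{equation}
with coefficients in $[-1,1]$. For each $j$, the degree $\sum_{J\ni j}n_J$ is at least $2$ in the first case and at least $3$ in the second.

\emph{The third moment.} The products $r_{12}r_{13}r_{23}$ and $r_{123}^2$ have coefficients in $[c,1]$. For them, \eqref{eq:diagram} equals $\tr P_0^3$ and $\E(h-1)^3/(2N)\geq0$, respectively. Both values are at most $Cb^3$ by Lemma~\ref{lem:geometry}, and $\tr P_0^3\ge3\lambda_1^3\ge c$ by Lemma~\ref{lem:cone}.

For the other products, note that $|r_J|\le2$ and $|r_J|\le\rho_{ij}:=p(P(x_i,x_j)+3)$ for distinct $i,j\in J$. By the degree condition, after relabeling the points, each such product is bounded in absolute value by $2^{\sum n_J}$ times one of
\[
\rho_{12}^2\rho_{13}^2,\qquad\rho_{12}^2\rho_{13}\rho_{23},\qquad\rho_{12}\rho_{13}|r_{123}|.
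\]
We have $\|\rho_{12}\rho_{13}\|_2\le CS/N^2$ and $\|r_{123}\|_2^2=N^{-4}\,\E(h-1)^3\le S/N^3$. By the Cauchy--Schwarz inequality, these products contribute $O(S^{3/2}N^{-1/2})=o(1)$ in total.

\emph{The fourth moment of $H$.} Represent a term by a bipartite graph $\mathcal G$. It has four point vertices and, for each $J$, $n_J$ rotation vertices joined to the points in $J$. Let $|\mathcal G|$ be its number of vertices. The absolute value of \eqref{eq:diagram} is at most $\omega(\mathcal G)/\prod_Jn_J!$, where
\[
\omega(\mathcal G):=N^{|\mathcal G|}\,\E\prod_{\text{edges }xg}|\one_{gK}(x)-p|
\]
and all vertices are independent and uniform. Deleting an edge does not decrease $\omega$, and deleting a leaf divides it by $2q$. So $\omega(\mathcal G)\le2^{|\mathcal G|}\omega(\mathcal G')$ whenever $\mathcal G$ is connected and $\mathcal G'$ is a connected subgraph. By Lemma~\ref{lem:geometry}, a cycle of length $6$ or $8$ has weight at most $4^4+\tr P^3\le Cb^3$. The complete bipartite graph $\mathcal T$ on two points and three rotations has weight at most $\|P+3\|_3^3/N\le Cb^2$.

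Every component of $\mathcal G$ contains one of these subgraphs. Indeed, there are no leaves, so an end block is $2$-connected and contains a point $x$ together with all its neighbors. Let $g,g',g''$ be three of them. Any two edges at $x$ lie on a common cycle. If all cycles have length $4$, there are points $y,z\ne x$ adjacent to $g,g'$ and to $g',g''$, respectively. Then $y=z$, as otherwise there would be a $6$-cycle, and we have found $\mathcal T$. If $\mathcal G$ is disconnected, it has two components with two points each, and both contain $\mathcal T$. In all cases $\omega(\mathcal G)\le C2^{|\mathcal G|}b^4$. Summing over $(n_J)$ gives $\E H^4\le Cb^4$.

\emph{The quadratic terms.} Let $U':=\sum_{i<j}k_{ij}$, where $k_{ij}:=\ip{\xi_i}{\Pi'\xi_j}$ and $\Pi'$ is $\mathrm{Id}$ or $\mathrm{Id}-\Pi$. Then $|k_{ij}|\le1$, $\E[k_{12}\mid g_1]=0$, and $\E[k_{12}^2\mid g_1]$ is constant. The only nonzero terms in $\E U'^4$ come from a quadruple edge, two double edges, a triangle with one edge doubled, or a $4$-cycle. The first is at most $\E k_{12}^2$. The others are at most $(\E k_{12}^2)^2$ by the Cauchy--Schwarz inequality. Thus $\E U'^4\le C(1+\E U'^2)^2$. Both $F$ and $R$ have the form $aU'+H$, so Lemma~\ref{lem:geometry} completes the proof.
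\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,{\rm(a)}]
Since $P(t)=0$ for $t>\delta$, the Cauchy--Schwarz inequality gives $1\le C\delta\sqrt S$. If $\delta<(\log N)^{-2}$, Lemma~\ref{lem:stein} therefore bounds the distance by $C(\log N)^{-2}$.

Otherwise let $\widetilde F:=R+\sqrt{v_G}\,Z$, with $Z$ an independent standard Gaussian variable. The variables $F$ and $\widetilde F$ have equal means and variances, and their fourth moments are at most $C(\log N)^{10}$. Expanding the characteristic functions in Lemma~\ref{lem:factor} at $t=(\log N)^{-20}$ gives
\[
|\E F^3-\E R^3|=|\E F^3-\E\widetilde F^3|\le C(\log N)^{-10}.
\]
Lemma~\ref{lem:factor} and Proposition~\ref{prop:esseen} with $T=(\log N)^2$ give $d_K(F,\widetilde F)\le C(\log N)^{-2}$. Let $R'$ be centered Gaussian with the variance of $R$. By Taylor's formula,
\begin{align*}
\PP(\widetilde F\le y)-\Phi\Big(\frac y{\sqrt v}\Big)&=\E\Phi\Big(\frac{y-R}{\sqrt{v_G}}\Big)-\E\Phi\Big(\frac{y-R'}{\sqrt{v_G}}\Big)\\
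&=-\frac{\E R^3}{6v_G^{3/2}}\,\Phi'''\Big(\frac y{\sqrt{v_G}}\Big)+O\Big(\frac{\E R^4}{v_G^2}\Big).
\end{align*}
With Lemmas~\ref{lem:geometry} and~\ref{lem:moments}, we conclude that
\[
d_K(W_N(K),\NN)=\frac{\E F^3}{6\sqrt{2\pi}\,v_G^{3/2}}+O\bigg(\Big(\frac{\log\log N}{\log N}\Big)^2\bigg).
\]
By the same lemmas, the main term lies between $cb^{-3}(\log N)^{-3/2}$ and $C(\log N)^{-3/2}$. This proves the upper bound. The lune has $b=1$, which proves the lower bound.
\end{proof}

\begin{remark}\label{rem:nonconvex}
For $d,N\ge3$, the supremum of $d_K(W_N(A),\NN)$ over measurable sets $A$ of measure $1/N$ is at least $1/2$. To see this, take a nonzero function $\phi$ with mean zero and $|\phi|\le p$, supported in a very small cap. Choose sets $A_n$ of measure $p$ such that $f_n:=\one_{A_n}-p-\phi\to0$ weakly in $L^2$. For $|u|\le1$, Schur's lemma gives
\[
\E\Big(\int f_n(g_1^{-1}x)u(x)\,\sigma(dx)\Big)^2\le\max_\ell\frac{\|\pi_\ell f_n\|_2^2}{m_\ell}\longrightarrow0.
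\]
Replacing one factor at a time, we find that $1-V_N(A_n)$ converges in $L^2$ to $\int\prod_i(q-\phi(g_i^{-1}x))\,\sigma(dx)$. The limit has positive variance, because its second Hoeffding term is nonzero. It equals its mean $q^N$ whenever the $N$ rotated supports are disjoint, and this event has probability as close to $1$ as we like.
\end{remark}

\end{document}
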